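\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{\tau_{\text{mix}}}
\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\clique}{\ensuremath{\mathsf{Congested\ Clique}}\xspace}
\newcommand{\hybrid}{\ensuremath{\mathsf{Hybrid}}\xspace}

\title{On Approximating APSP with Random Walks and Flooding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Leitersdorf and Polosukhin [SPAA'21] proved that all-pairs shortest paths (APSP) can be approximated within a factor of $3+\eps$ in $(n^{1/2}+n/\delta)\cdot\tmix\cdot 2^{O(\sqrt{\log n})}$ rounds of the \congest model, where $\delta$ is the minimum degree and $\tmix$ is the mixing time. We give a short, self-contained proof of this theorem. It uses no hierarchical routing, matrix multiplication, hopsets or black-box distributed shortest-paths algorithm.

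The setting is the same as theirs: connected undirected graphs on $n$ nodes, polynomially bounded positive integer weights, and constant $0<\eps<1$. With high probability, we obtain:
\begin{itemize}
\item A simulation of one \clique round in $O(\tmix\cdot(n/\delta)\log n)$ rounds of \congest, by independent random walks.
\item A $(3+\eps)$-approximation for APSP in $O(n^{1/2}\log^2 n/\eps+\tmix\cdot(n/\delta)\log n)$ rounds of \congest, by flooding identifiers and then simulating five \clique rounds.
\end{itemize}
\end{abstract}

\section{Introduction}

In general graphs, even approximating APSP takes $\tilde\Omega(n)$ rounds of the \congest model~\cite{Nan14}. The main result of Censor-Hillel, Leitersdorf and Polosukhin~\cite[Theorem 1.1]{CLP21} is that graphs with a large minimum degree $\delta$ and a small mixing time $\tmix$ escape this bound: a $(3+\eps)$-approximation can be computed in $(n^{1/2}+n/\delta)\cdot\tmix\cdot 2^{O(\sqrt{\log n})}$ rounds.

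Their proof is an application of a general framework. To find the $n^{1/2}$ nearest nodes of every node, they introduce an auxiliary model, build a load-balancing data structure and a sparse matrix multiplication algorithm in it, and simulate the model by hierarchical expander routing~\cite{GKS17,GL18}. To find distances to a sample of the nodes, they make $\tilde O(n^{1/2})$ calls to the single-source algorithm of~\cite{GL18}, which itself simulates a parallel algorithm based on gradient descent.

We show that the APSP theorem needs none of this machinery, and that the direct argument gives a better bound.

\begin{theorem}[$(3+\eps)$-Approximation for APSP]\label{thm:main}
Let $0<\eps<1$ be a constant, and let $G$ be a connected undirected graph with polynomially bounded positive integer weights. In the \congest model, w.h.p., every node can learn a $(3+\eps)$-approximation of its distance to every other node within
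\[
O\!\left(\frac{n^{1/2}\log^2 n}{\eps}+\tmix\cdot\frac{n}{\delta}\cdot\log n\right)
\]
rounds. The nodes need not know $\delta$ or $\tmix$.
\end{theorem}

Since $\tmix\ge1$, this gives \cite[Theorem 1.1]{CLP21} with $O(\log^2 n)$ in place of $2^{O(\sqrt{\log n})}$. We do not revisit the other results of~\cite{CLP21}, such as those for the \hybrid model.

\subsection{Our Contributions}

The proof rests on two observations, one for each term of the round complexity.

\paragraph{Routing without a hierarchy.}
A random walk is unlikely to find one prescribed destination. However, $\tilde O(\tmix\cdot n/\delta)$ rounds suffice for every node to start $\Theta(n\log n)$ walks. These visit all nodes of at least half the average degree, so a receiver can collect its messages from there, wherever the senders happen to leave them.

\begin{theorem}[\clique Simulation]\label{thm:clique}
Suppose that every node $u$ of a connected graph holds an $O(\log n)$-bit message for every node $v$. In the \congest model, all messages can be delivered within $O(\tmix\cdot(n/\delta)\log n)$ rounds, w.h.p., without knowledge of $\tmix$.
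\end{theorem}

\paragraph{Distances from the clock.}
We never compute the $k$ nearest nodes of a node. Instead, nodes flood bare identifiers, in arbitrary order, over edges that are slowed down according to their rounded weights. The time at which a node forwards an identifier is its distance estimate. A delay of fewer than $k$ rounds due to congestion is no worse than the rounding error on a path of $k$ edges. A longer delay shows that $k$ other nodes are nearby, and then a detour through a sampled node is short. The same procedure, run from the sampled nodes only, supplies the distances needed for the detour.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:clique} proves Theorem~\ref{thm:clique}. Section~\ref{sec:dist} analyzes the flooding and proves Theorem~\ref{thm:main}. Section~\ref{sec:disc} is a brief discussion.

\subsection{Additional Related Work}

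\paragraph{Other routes to the theorem.}
The theorem of~\cite{CLP21} can also be derived by running the polylogarithmic-round \clique algorithm of~\cite[Section 6.1]{CDKL19} on top of the routing of~\cite{GKS17,GL18}. This is quick to state and even removes the $n^{1/2}$ term. Its full proof, however, contains the routing hierarchy, sparse matrix multiplication and a hopset construction.

Chandra, Chang, Dory, Ghaffari and Leitersdorf~\cite{CCDGL24} give simple APSP algorithms in terms of the edge connectivity $\lambda\le\delta$. In $\tilde O(n/\lambda)$ rounds they obtain a $(3,2)$-approximation for unweighted graphs and an $O(\log n/\log\log n)$-approximation for weighted graphs. For a weighted $3$-approximation their bound is $\tilde O(n^{3/2}/\lambda)$. This is not sublinear when $\delta\le n^{1/2}$, so it does not imply the theorem.

\paragraph{Random walks and routing.}
Routing through a random intermediate node goes back to Valiant and Brebner~\cite{VB81}, and random walks are used to build such routes in~\cite{BFU94,SS17}. Our bound on the load of parallel walks is the standard argument of~\cite{GKS17}. Both \cite{GKS17} and \cite{CLP21} contain \clique simulations with other bounds. The mechanism closest to ours is the gossip emulation of Su and Vu~\cite{SV19}, which joins walks of senders to walks of receivers in order to give each node a \emph{random} partner. We use it for prescribed partners, where the all-to-all demand reduces the analysis to comparing two counts.

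\paragraph{Distance computations.}
The skeleton on sampled nodes is due to Ullman and Yannakakis~\cite{UY91}, and the stretch-$3$ detour through the nearest sampled node is as in Thorup and Zwick~\cite{TZ05}. Section~\ref{sec:apsp} combines them following the outline of the \hybrid algorithm of Augustine et al.~\cite[Theorem 2.3]{AHKSS20}, which sends $\Theta(n)$ messages per local edge per round. Rounding weights into delays was brought to \congest by Nanongkai~\cite{Nan14}. Lemma~\ref{lem:flood} is a version of the classical pipelining argument for flooding~\cite{Top85}. Lemma~\ref{lem:short} is a weak form of the partial distance estimation of Lenzen and Patt-Shamir~\cite{LPS15}, which builds on source detection~\cite{LP13}. The weak form suffices here, and it needs neither distance labels in the messages nor sorted lists. All of these ingredients are proved below in the form in which they are used.

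\section{Preliminaries}\label{sec:prelim}

The network is a simple, connected, undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges. As in~\cite{CLP21}, the identifiers are $1,\dots,n$, and the weights are $w\colon E\to\{1,\dots,W\}$ with $W$ polynomial in $n$. In a \congest round, each node may send $O(\log n)$ bits to each neighbor. In a \clique round, it may send $O(\log n)$ bits to each node. We write $d(u,v)$ for the weighted distance. An $\alpha$-approximation of it is a number between $d(u,v)$ and $\alpha\cdot d(u,v)$.

The hop diameter of $G$ is less than $3n/\delta$, because the nodes in positions $0,3,6,\dots$ of a path with fewest hops have disjoint neighborhoods. Hence a BFS tree rooted at node $1$ lets all nodes learn a sum, minimum or maximum in $O(n/\delta)$ rounds. In particular, we may assume that $n$, $\delta$ and $W$ are known.

\begin{definition}[Mixing Time~\cite{GKS17,GL18}]
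A step of the \emph{lazy random walk} stays in place with probability $1/2$, and otherwise moves to a uniformly random neighbor. Let $P$ be its transition matrix and let $\pi(z)=\deg(z)/(2m)$. The \emph{mixing time} $\tmix$ is the least $t$ such that $|P^t(u,z)-\pi(z)|\le\pi(z)/n$ for all $u,z\in V$.
\end{definition}

Every row of $P^{t+1}$ is a convex combination of rows of $P^t$, so
\begin{equation}\label{eq:mix}
\tfrac12\pi(z)\le P^t(u,z)\le\tfrac32\pi(z)\qquad\text{for all $t\ge\tmix$ and $u,z\in V$.}
\end{equation}

We use two textbook facts. The first, needed only for a union bound, is that $\tmix$ is at most polynomial in $n$ for every connected graph~\cite{LP17}. The second is the following.

\begin{claim}[Chernoff Bounds]\label{cl:chernoff}
Let $X$ be a sum of independent indicator variables and let $\mu>0$. If $\mathbb{E}X\le\frac34\mu$, then $\Pr[X>\mu]\le e^{-\mu/36}$. If $\mathbb{E}X\ge\frac32\mu$, then $\Pr[X<\mu]\le e^{-\mu/36}$.
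\end{claim}

\emph{With high probability} (w.h.p.) means with probability at least $1-n^{-c}$, for any desired constant $c$. Throughout, $n$ is sufficiently large and $L=\lceil C\ln n\rceil$ for a sufficiently large constant $C$. Thus, polynomially many events that each fail with probability $e^{-\Omega(L)}$ hold simultaneously w.h.p.

\section{\texorpdfstring{\clique}{Congested Clique} Simulation by Random Walks}\label{sec:clique}

Senders scatter \emph{letters} and receivers scatter \emph{couriers}. A courier that ends its walk next to a letter for its owner carries the letter home.

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
We first assume that the nodes know a value $t$ with $\tmix\le t<2\tmix$.

\medskip\noindent\textbf{Algorithm:}
Every node creates $L$ letters for each $v\in V$, each containing the two identifiers and its message for $v$. It also creates $6nL$ couriers, each marked with its identifier and a serial number. All letters and couriers perform independent lazy random walks of $t$ steps, and the nodes record the moves of the couriers. Then, for every $v$, each node hands the letters for $v$ that it holds to distinct couriers of $v$ that it holds, as long as such couriers remain. Finally, the couriers retrace their $t$ steps in reverse.

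\medskip\noindent\textbf{Congestion:}
Every node starts $N=7nL$ walks. At every step, the expected number of walks at each node $x$ is at most $N\deg(x)/\delta$: this holds initially, and it is preserved because the degree vector is stationary for $P$. A walk at $x$ moves to a given neighbor with probability $1/(2\deg(x))$. So the expected number of walks that cross a given edge, in a given direction and step, is at most $N/(2\delta)$. Let $B=\lceil N/\delta\rceil\ge L$. By Claim~\ref{cl:chernoff}, w.h.p.\ none of these numbers exceeds $B$. We therefore allot $B$ rounds to each step, discarding any excess. The return trip obeys the same bound, since a courier carries at most one letter. The total is $2tB=O(t\cdot(n/\delta)\log n)$ rounds.

\medskip\noindent\textbf{Delivery:}
As w.h.p.\ nothing is discarded, it suffices to analyze the walks without discarding. Call a node $z$ \emph{heavy} if $\pi(z)\ge1/(2n)$. Fix a heavy $z$ and a receiver $v$, and let $\mu=2nL\pi(z)\ge L$. There are $nL$ letters for $v$ and $6nL$ couriers of $v$. By~\eqref{eq:mix}, in expectation at most $\frac34\mu$ of these letters and at least $\frac32\mu$ of these couriers end at $z$. By Claim~\ref{cl:chernoff}, w.h.p.\ there are at most $\mu$ such letters and at least $\mu$ such couriers. Hence, w.h.p., every letter that ends at a heavy node is delivered.

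The nodes that are not heavy have total $\pi$-mass less than $1/2$. By~\eqref{eq:mix}, each letter thus ends at a heavy node with probability at least $1/4$. All $L$ copies of a message fail to do so with probability at most $(3/4)^L$, so w.h.p.\ all $n^2$ messages are delivered.

\medskip\noindent\textbf{Unknown Mixing Time:}
Try $t=1,2,4,\dots$. After each attempt, check over the BFS tree, in $O(n/\delta)$ rounds, whether every node has heard from all $n$ senders, and stop if so. W.h.p.\ this happens no later than at the first $t\ge\tmix$. The costs grow geometrically, so their sum is $O(\tmix\cdot(n/\delta)\log n)$.
\end{proof}

\section{Distance Computations by Flooding}\label{sec:dist}

\subsection{Short-Range Estimates}

Let $S\subseteq V$ be a set of sources, where every node knows whether it belongs to $S$. Let $\ell$ assign a positive integer \emph{delay} to each edge, and let $d_\ell$ denote distance with respect to $\ell$. \emph{Flooding} is the following \congest procedure, with rounds numbered $0,1,2,\dots$.
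\begin{quote}
The identifier of each source is available to that source from round $0$. In each round, every node that has an available identifier which it has not yet sent picks one arbitrarily and sends it to all its neighbors. An identifier sent over an edge $e$ in round $r$ is stored by the receiver, and is available to it from round $r+\ell(e)$.
\end{quote}
Clearly, $v$ cannot send $x$ before round $d_\ell(v,x)$. The next lemma shows that $v$ is late only if it has sent many other identifiers.

\begin{lemma}[Flooding]\label{lem:flood}
Let $x\in S$, $v\in V$, and let $j\ge0$ be an integer. Before round $d_\ell(v,x)+j$, node $v$ sends $x$ or sends at least $j$ identifiers.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flood}]
We use induction on $r=d_\ell(v,x)+j$. The case $j=0$ is trivial, so let $j\ge1$. By the statement for $(v,j-1)$, we may assume that before round $r-1$ node $v$ has sent exactly $j-1$ identifiers, none of them $x$. It suffices to show that $v$ has an unsent identifier available in round $r-1$.

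If $v=x$, then $x$ is one. Otherwise, let $u$ be the neighbor of $v$ on an $\ell$-shortest path to $x$. By the statement for $(u,j)$, node $u$ sends $x$ or at least $j$ identifiers in rounds up to $d_\ell(u,x)+j-1$. These are available to $v$ in round $d_\ell(u,x)+j-1+\ell(uv)=r-1$, and in either case one of them is unsent.
\end{proof}

\begin{lemma}[Short-Range Estimates]\label{lem:short}
Given $S\subseteq V$, an integer $k\ge1$ and $0<\eta\le1$, in $O(k\log n/\eta)$ rounds every node $v$ can compute values $f_S(v,x)\ge d(v,x)$ for $x\in S$, possibly infinite, with the following property. If some shortest path from $v$ to $x\in S$ has at most $k$ edges, then
\begin{enumerate}
\item[(a)] $f_S(v,x)\le(1+\eta)\,d(v,x)$, or
\item[(b)] at least $k$ nodes of $S\setminus\{x\}$ are within distance $(1+\eta)\,d(v,x)$ of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
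Let $h=\lceil2k/\eta\rceil$. For each $i=0,\dots,\lfloor\log_2(nW)\rfloor$, set $q=2^i/h$ and flood afresh for $3h$ rounds with delays $\ell(e)=\lceil w(e)/q\rceil$. When $v$ sends $x$ in round $r$, it records the estimate $qr$ for $x$. Let $f_S(v,x)$ be the least recorded estimate, or $\infty$ if there is none. Every estimate satisfies $qr\ge q\,d_\ell(v,x)\ge d(v,x)$.

A source sends its own identifier in round $0$, so (a) holds if $v=x$. Otherwise, consider the run with $2^i\le d(v,x)<2^{i+1}$, and let $R=d_\ell(v,x)+k$. Rounding adds at most $1$ to each edge of the given path, so
\[
R\le d(v,x)/q+2k\le3h
\qquad\text{and}\qquad
qR\le d(v,x)+2kq\le(1+\eta)\,d(v,x).
\]
Thus, the run includes all rounds before $R$, and every identifier that $v$ sends in them gets an estimate of at most $(1+\eta)\,d(v,x)$. By Lemma~\ref{lem:flood}, these identifiers include $x$, which gives (a), or $k$ others, which gives (b).
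\end{proof}

\subsection{A \texorpdfstring{$(3+\eps)$}{(3+epsilon)}-Approximation for APSP}\label{sec:apsp}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\eps/7$ and $k=\lceil2L\sqrt n\,\rceil$, so that $\sqrt n\le k\le n$.

\medskip\noindent\textbf{Algorithm:}
\begin{enumerate}
\item Every node joins a set $A$ independently with probability $1/(2\sqrt n)$. By Claim~\ref{cl:chernoff}, $|A|\le\sqrt n$ w.h.p. Compute $f_V$ and $f_A$ by Lemma~\ref{lem:short}.

\item Make the at most $n$ values $f_A(a,b)$, for $a,b\in A$, known to all nodes in three \clique rounds. In the first, the members of $A$ announce themselves. In the second, $a$ sends $f_A(a,b)$ to node $j$, where $(a,b)$ is the $j$-th pair of $A\times A$ in lexicographic order. In the third, node $j$ sends this value to all nodes.

\item Every node $v$ locally builds the directed graph $H_v$ on $A\cup\{v\}$ that has an arc of weight $f_A(x,a)$ from each $x\in A\cup\{v\}$ to each $a\in A$. Let $g(v,a)$ be the distance from $v$ to $a$ in $H_v$, and let $p(v)\in A$ minimize $g(v,\cdot)$.

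\item In two more \clique rounds, every $u$ sends $p(u)$ to every $v$, and $v$ replies with $g(v,p(u))$. Node $u$ outputs
\[
\tilde d(u,v)=\min\bigl\{f_V(u,v),\ g(u,p(u))+g(v,p(u))\bigr\}.
\]
\end{enumerate}

\noindent\textbf{Round Complexity:}
Step 1 takes $O(n^{1/2}\log^2n/\eps)$ rounds. Every finite estimate is a polynomially bounded integer multiple of $1/\lceil 2k/\eta\rceil$, so it fits in one message. By Theorem~\ref{thm:clique}, the five \clique rounds take $O(\tmix\cdot(n/\delta)\log n)$ rounds, w.h.p.

\medskip\noindent\textbf{Hitting Sets:}
For the analysis, fix for every $u$ a set $N^k(u)$ of $k$ nodes closest to $u$, and for every ordered pair $(u,v)$ a shortest path $Q_{uv}$. The sample $A$ misses a fixed set of $k$ nodes with probability at most $e^{-k/(2\sqrt n)}\le e^{-L}$. So w.h.p.\ $A$ meets every $N^k(u)$, and for every $Q_{uv}$ with more than $k$ edges, $A$ contains one of the $k$ nodes that follow $u$ on it. Assume from now on that this holds and that $|A|\le\sqrt n$.

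\medskip\noindent\textbf{Distances to $A$:}
We claim that for all $v\in V$ and $a\in A$,
\begin{equation}\label{eq:g}
d(v,a)\le g(v,a)\le(1+\eta)\,d(v,a).
\end{equation}
The lower bound follows from $f_A\ge d$ and the triangle inequality. For the upper bound, we show by induction on $d(x,a)$ that every node $x$ of $H_v$ has a path to $a$ in $H_v$ of weight at most $(1+\eta)\,d(x,a)$. Since $|A|\le k$, case (b) of Lemma~\ref{lem:short} never occurs for $S=A$. So if $Q_{xa}$ has at most $k$ edges, the arc $(x,a)$ suffices. Otherwise, some $b\in A$ is among the $k$ nodes that follow $x$ on $Q_{xa}$. The arc $(x,b)$ has weight at most $(1+\eta)\,d(x,b)$, and we continue from $b$ by induction, as $d(b,a)=d(x,a)-d(x,b)<d(x,a)$.

\medskip\noindent\textbf{Approximation:}
Fix $u,v$ and write $\Delta=d(u,v)$. By $f_V\ge d$, \eqref{eq:g} and the triangle inequality, $\tilde d(u,v)\ge\Delta$. If $f_V(u,v)\le(1+\eta)\Delta$, we are done.

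Otherwise, at least $k$ nodes are within distance $(1+\eta)\Delta$ of $u$. Indeed, if $Q_{uv}$ has at most $k$ edges, this is case (b) of Lemma~\ref{lem:short}, and if it has more, we take the nodes of $Q_{uv}$. Hence all of $N^k(u)$, and in particular some node of $A$, is within distance $(1+\eta)\Delta$ of $u$. By \eqref{eq:g} and the choice of $p(u)$,
\[
d(u,p(u))\le g(u,p(u))\le(1+\eta)^2\Delta .
\]
Applying \eqref{eq:g} to $v$ gives $g(v,p(u))\le(1+\eta)\bigl(\Delta+d(u,p(u))\bigr)$. Therefore, since $\eta\le1/7$,
\[
\tilde d(u,v)\le\bigl((1+\eta)+(1+\eta)^2+(1+\eta)^3\bigr)\Delta\le(3+7\eta)\Delta=(3+\eps)\Delta.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

The $n^{1/2}$ term is the cost of using flooding in place of matrix multiplication and hopsets. Applying Theorem~\ref{thm:clique} to each round of the polylogarithmic-round $(3+\eps)$-approximation of~\cite{CDKL19} gives $\tilde O(\tmix\cdot n/\delta)$ rounds, but the proof is then no longer self-contained.

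The mixing time enters our algorithm only through the five \clique rounds. The first four of them serve to broadcast $O(n)$ messages, which takes $\tilde O(n/\lambda)$ rounds in any graph of edge connectivity $\lambda$~\cite{CCDGL24}. Only the last one carries $n^2$ different messages. It would be interesting to find an equally short argument that avoids it.

\end{document}
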